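# On the Gap between Weak and Middle Solutions of Multivalued Vector Quasiequilibrium Problems: A Minimax Theorem under Bounded Betti Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weak solution of a multivalued quasiequilibrium problem may answer each test point with a different witness, whereas a middle solution has one witness for all test points. We bound the number of witnesses that a weak solution needs. We assume that the witnesses for each test point form a closed subset of one compact space, and that the test points at which a given candidate fails form an open convex set. If every witness set has mod 2 Betti numbers at most $b$ and no mod 2 cohomology above degree $h$, then $5^h(b+1)^2$ witnesses suffice. The bound does not depend on the dimensions of the spaces, and nothing is assumed about intersections of witness sets. Neither $b$ nor $h$ can be omitted. Minimax and Carathéodory theorems follow. Under more special hypotheses on rational cohomology or, for semialgebraic data, on Euler characteristics, we obtain sharp bounds.

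**Key Words.** Quasiequilibrium problems, weak and middle solutions, topological minimax theorems, Betti numbers, finite adaptability, Carathéodory number.

## 1. Introduction

Anh and Khanh (Ref. 1) studied the stability of weak, middle and strong solutions of multivalued vector quasiequilibrium problems, and gave a connectedness condition under which these solutions coincide. To pass from a weak solution to a middle one is to replace "$\forall y\,\exists x^*$" by "$\exists x^*\,\forall y$". Their comparison is therefore a minimax problem.

The classical topological minimax theorems permit this exchange when the level sets are very simple. One may require them to be convex (Ref. 2), or require their intersections to be connected (Refs. 3 and 4). One may instead require contractible sets of best responses (Ref. 5). Connectedness of the individual level sets is enough when one variable ranges over an interval (Ref. 6).

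When one point $x^*$ does not suffice, one can ask how many do. If the data are convex in $y$ and $y$ ranges over a $d$-dimensional set, then $d+1$ points suffice (Ref. 7). In robust optimization this is the question of finite adaptability (Ref. 8), and the same bound for nonlinear objectives appears in Ref. 9. For linear data it concerns the Carathéodory number, which is reduced in Ref. 10 for sets with convex projections.

The main result of this paper is that, under conditions (H1) and (H2) below, *any* uniform bound on the mod $p$ cohomology of the individual level sets bounds the number of points required. Both variables may range over infinite-dimensional sets. To our knowledge, no such bound was known. Its closest relative is the bound on Helly numbers in Ref. 11, which concerns a different quantity and restricts the Betti numbers of all intersections.

The rest of this section contains the formulation and some standard facts. Section 2 proves a vanishing lemma. Section 3 contains the main theorem and its minimax form. Sharp bounds in special cases are given in Section 4, and the solution sets are compared in Section 5.

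Let $X$ be a Hausdorff topological vector space, $Y$ a topological vector space and $\Lambda$ a space of parameters. Let $C\subseteq Y$ be closed with nonempty interior. Consider multifunctions $K,G:X\times\Lambda\to2^X$ and $F:X\times X\times\Lambda\to2^Y$. As in Ref. 1, $\alpha_1(A,B)$ stands for $A\cap B\ne\emptyset$ and $\alpha_2(A,B)$ for $A\subseteq B$. For $\alpha\in\{\alpha_1,\alpha_2\}$, the *witness set* of $y\in K(x,\lambda)$ is

$$R_{x,\lambda}(y)=\{x^*\in G(x,\lambda):\ \alpha(F(x^*,y,\lambda),\,Y\setminus-\operatorname{int}C)\}.$$

A point $x\in\operatorname{cl}K(x,\lambda)$ is a weak solution, written $x\in S_{\mathrm w\alpha}(\lambda)$, if all these sets are nonempty. We write $x\in S_{k\alpha}(\lambda)$ if some set of at most $k$ points meets all of them. The case $k=1$ gives the middle solutions, so

$$S_{\mathrm m\alpha}=S_{1\alpha}\subseteq S_{2\alpha}\subseteq\cdots\subseteq S_{\mathrm w\alpha}.$$

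For vector problems the first inclusion can be strict even with bilinear data.

**Example 1.1.** Let $X=Y=K(x)=\mathbb R^2$ and $C=\mathbb R^2_+$. Let $\rho$ be the rotation through $2\pi/3$, let $u\neq0$, and put
$$G(x)=[u,\rho u],\qquad F(x^*,y)=\{(\langle x^*,y\rangle,\langle\rho x^*,y\rangle)\}.$$
Each $x^*$ fails at $y=-x^*-\rho x^*$, so $S_{1\alpha}=\emptyset$. Since $u+\rho u+\rho^2u=0$, the endpoints of $G(x)$ together answer every $y$. Thus $S_{2\alpha}=X$.

Until Section 5 we work with an abstract multifunction $R:D\to2^Z$ and **always assume** the following.

**(H1)** $Z$ is a compact Hausdorff space, $D$ is a nonempty convex subset of a real vector space, and each $R(y)$ is nonempty and closed.

**(H2)** Each set $P(z)=\{y\in D:z\notin R(y)\}$ is convex and meets every polytope contained in $D$ in a relatively open set.

Let $\kappa(R)$ be the least cardinality of a set meeting every $R(y)$. The example $R(y)=\{y\}$ on $[0,1]$ shows that convexity in (H2) cannot simply be omitted.

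We use sheaf cohomology with coefficients in a field $\mathbb F$. On compact spaces it agrees with Čech cohomology. On an open convex set of dimension $\delta$, the compactly supported cohomology $H_c^q$ vanishes on all sheaves for $q>\delta$, and commutes with filtered colimits (Ref. 12). Hence hypercohomology $\mathbb H_c^q$ and its two spectral sequences are available for unbounded complexes too.

By the Dold–Kan correspondence (Refs. 13 and 14), nonnegative chain complexes are equivalent to simplicial vector spaces. Each simplicial term is a finite sum of terms of the complex, and the homology is denoted by $\pi_*$. A map inducing an isomorphism on $\pi_*$ is called an *equivalence*. Over a field it is a simplicial homotopy equivalence, so it remains an equivalence after any functor is applied termwise. The same holds for cosimplicial vector spaces. Tensor products of simplicial vector spaces are taken termwise and obey the Künneth formula.

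The functors of vector spaces and complexes considered below need not be additive, but they are required to commute with filtered colimits. They are applied to sheaves by acting on sections and then sheafifying. This operation commutes with taking stalks.

For a vector space $W$, put $E(W)=\operatorname{Sym}(W)/(w^p:w\in W)$ in characteristic $p$, and $E(W)=\operatorname{Sym}(W)$ in characteristic zero. Let $E^j(W)$ be the part of degree $j$. A *power functor* of degree $j$ is a product
$$T=E^{j_1}\otimes\cdots\otimes E^{j_r},\qquad j_1+\cdots+j_r=j.$$
Tensor powers are examples. For an exact sequence $0\to W'\to W\to W''\to0$, the quotient $T(W)/T(W')$ has a natural finite filtration with factors

$$T_1(W')\otimes T_2(W''),\qquad \deg T_1<\deg T=\deg T_1+\deg T_2, \tag{1}$$

where $T_1,T_2$ are power functors. To obtain it, filter $E(W)$ by the powers of the ideal generated by $W'$.

## 2. Vanishing of Cohomology

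In this section $k\ge1$ is an integer and we suppose that $\kappa(R)>k$.

**Lemma 2.1.** There are a polytope in $D$, with relative interior $\Omega$, and a finite open cover $\mathcal U$ of $Z$ with the following properties.

(i) The graph of $R$ over $\Omega$ is closed in $\Omega\times Z$.

(ii) Let $1\le j\le k$, and let $Q_1,\dots,Q_j$ be compact sets, each contained in a member of $\mathcal U$. Then
$$\Sigma=\{y\in\Omega:R(y)\cap Q_i\ne\emptyset\text{ for all }i\}$$
is closed in $\Omega$, and $H_c^*(\Sigma;\mathbb F)=0$.

**Proof.** The open sets $(Z\setminus R(y))^k$ cover $Z^k$. Choose a finite subcover and take the convex hull of the corresponding points $y$. Any $k$ sets $P(z)$ intersect in a nonempty relatively open subset of this polytope, and hence have a common point in $\Omega$. So the sets with $y\in\Omega$ already cover $Z^k$. By the Lebesgue covering lemma for compact uniform spaces, there is a finite open cover $\mathcal U$ of $Z$ such that any $k$ of its members are all disjoint from some $R(y)$, $y\in\Omega$.

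If $y\in P(z)\cap\Omega$, choose a simplex in $P(z)\cap\Omega$ that is a neighborhood of $y$. For $z'$ near $z$, its vertices lie in $P(z')$, and therefore so does the simplex. This proves (i).

The sets $O_i=\Omega\cap\bigcap_{z\in Q_i}P(z)$ are convex. They are open by (i), and have a common point by the choice of $\mathcal U$. Their union $O=\Omega\setminus\Sigma$ is thus contractible. By Poincaré duality, $H_c^*(O)\to H_c^*(\Omega)$ is an isomorphism. The exact sequence for the closed subset $\Sigma$ gives (ii). □

Fix $\Omega$ and $\mathcal U$, and put $\delta=\dim\Omega$. Let $\theta:\Theta\to Z$ be continuous, where $\Theta$ is profinite, that is, compact, Hausdorff and totally disconnected. Push the constant sheaf $\mathbb F$ forward along the proper projection
$$\{(y,\zeta)\in\Omega\times\Theta:\theta(\zeta)\in R(y)\}\to\Omega.$$
We call the resulting sheaf *elementary*. Its stalk at $y$ consists of the locally constant functions on $\theta^{-1}R(y)$. Finite sums of elementary sheaves are elementary.

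**Lemma 2.2.**

(i) There is a complex $\mathcal A=(\mathcal A^0\to\mathcal A^1\to\cdots)$ of elementary sheaves whose stalk at $y$ has cohomology $H^*(R(y);\mathbb F)$. The function $1$ is a global cocycle in $\mathcal A^0$, nonzero in every stalk.

(ii) If a sheaf $\mathcal E$ has a right resolution by elementary sheaves, then $H_c^*(\Omega;T(\mathcal E))=0$ for every power functor $T$ with $1\le\deg T\le k$.

**Proof.** (i) Take a continuous surjection $\Theta_0\to Z$ with $\Theta_0$ profinite, for example from the Stone–Čech compactification of the discrete set $Z$. Let $\theta_n:\Theta_n\to Z$ be its $(n+1)$-fold fiber power. Let $\mathcal A^n$ be the associated elementary sheaf, and use the alternating Čech differential.

On $R(y)$, the sheaves $\theta_{n*}\mathbb F$ resolve the constant sheaf, since inserting a chosen point of the fiber contracts each augmented stalk complex. These sheaves are acyclic, because $\theta_n^{-1}R(y)$ and the fibers of $\theta_n$ are profinite. Their complex of global sections is $\mathcal A_y$. The assertion about $1$ follows from $R(y)\ne\emptyset$.

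(ii) First let $\mathcal E$ be elementary. Partition $\Theta$ into finitely many clopen sets whose images $Q_i$ lie in members of $\mathcal U$. The characteristic functions of these clopen sets generate a subsheaf
$$\mathcal E'=\bigoplus_i\mathbb F_{\Sigma_i},\qquad \Sigma_i=\{y\in\Omega:R(y)\cap Q_i\ne\emptyset\},$$
and $\mathcal E$ is the filtered union of such subsheaves. The monomial basis of $T$ splits $T(\mathcal E')$ into constant sheaves on intersections of at least one and at most $k$ sets $\Sigma_i$. Lemma 2.1 and passage to the colimit give the assertion.

In general, Dold–Kan turns the resolution into a map $\mathcal E\to\mathcal E^\bullet$ to a cosimplicial sheaf with elementary terms. This map is an equivalence on stalks. Hence $T(\mathcal E^\bullet)$ resolves $T(\mathcal E)$ by sheaves whose $H_c^*$ vanishes in all degrees. □

## 3. Bounded Betti Numbers

**Theorem 3.1.** Assume (H1) and (H2). Let $p$ be a prime, and let $b\ge1$ and $h\ge0$ be integers. Suppose that, for every $y\in D$,
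$$\dim H^j(R(y);\mathbb F_p)\le b\quad(0\le j\le h),\qquad H^j(R(y);\mathbb F_p)=0\quad(j>h). \tag{2}$$
Then
$$\kappa(R)\le(p-1)(2p+1)^h(b+1)^2.$$
In particular, for $p=2$ one has $\kappa(R)\le5^h(b+1)^2$.

Lemma 2.2 gives vanishing for low-degree functors of cochains. We shall transfer it to all functors of cohomology that vanish at zero, treating one cohomological degree at a time. This is possible because every function on a finite vector space is a polynomial.

Let $k$ be the asserted bound, and suppose for contradiction that $\kappa(R)>k$. We use Section 2 with $\mathbb F=\mathbb F_p$. Put
$$\mathcal V=\big(\mathcal A^0\to\cdots\to\mathcal A^{h-1}\to\ker(\mathcal A^h\to\mathcal A^{h+1})\big),$$
and let $\mathcal H=(\mathcal H^0,\dots,\mathcal H^h)$ be its cohomology sheaves. By (2), every finite sum of terms of $\mathcal V$ has a right resolution by elementary sheaves.

Exterior multiplication by the section $1$ gives an exact sequence
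$$0\to\mathbb F_\Omega\to\mathcal H^0\to\textstyle\bigwedge^2\mathcal H^0\to\cdots\to\bigwedge^b\mathcal H^0\to0.$$
Since $H_c^\delta(\Omega;\mathbb F)\ne0$, some $\bigwedge^j\mathcal H^0$ with $j\ge1$ has nonzero $H_c^*$. Consequently there is a **largest** integer $t\in[0,\delta]$ such that

$$H_c^t(\Omega;\Phi(\mathcal H))\ne0 \tag{3}$$

for some functor $\Phi$ from $(h+1)$-tuples of vector spaces to vector spaces with $\Phi(0)=0$. We shall contradict (3).

Let $V$ range over cochain complexes of vector spaces in degrees $0,\dots,h$. Call $V$ *admissible* if $\dim H^j(V)\le b$ for all $j$. The zero complex and all stalks of $\mathcal V$ are admissible.

A *construction* is a functor $M$ from complexes $V$ to simplicial vector spaces that takes quasi-isomorphisms to equivalences. Vector spaces are regarded as constant simplicial objects, so every functor of $H^*(V)$ is a construction. Tensor products and extensions of constructions are constructions.

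The object $M(0)$ is a natural direct summand of $M(V)$. Put $\overline M=M/M(0)$, and regard $\overline M(\mathcal V)$ as a complex of sheaves in nonpositive degrees. Define
$$\nu(M)=\sup\{s\in\mathbb Z:\ \mathbb H_c^q(\Omega;\overline M(\mathcal V))=0\ \text{ for all }q>t-s\}.$$
A natural map that is an equivalence for admissible $V$ preserves $\nu$. Tensoring with a fixed vector space does not decrease $\nu$.

**Lemma 3.1.**

(i) If a sequence of constructions $0\to M'\to M\to M''\to0$ is exact for admissible $V$, then
$$\begin{aligned}\nu(M)&\ge\min\{\nu(M'),\nu(M'')\},\\ \nu(M')&\ge\min\{\nu(M),\nu(M'')-1\},\\ \nu(M'')&\ge\min\{\nu(M),\nu(M')+1\}.\end{aligned}$$

(ii) If $\pi_jM(V)=0$ for all $j<s$ and all admissible $V$, then $\nu(M)\ge s$. In particular, $\nu(M)\ge0$ always.

**Proof.** Part (i) is the long exact hypercohomology sequence.

For (ii), regard $H^*(V)$ as a complex with zero differential. Choose chain maps $\iota:H^*(V)\to V$ and $\rho:V\to H^*(V)$ inducing the identity on cohomology. Every such pair satisfies $\rho\iota=\mathrm{id}$, so the isomorphism $\pi_j\overline M(\iota)$ does not depend on the choice. It is natural, because $\rho'f\iota=H^*(f)$ for any $f:V\to V'$.

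Thus $\pi_j\overline M(V)=\Phi_j(H^*V)$ for a functor $\Phi_j$ with $\Phi_j(0)=0$, and the cohomology sheaf of $\overline M(\mathcal V)$ in degree $-j$ is $\Phi_j(\mathcal H)$. In the spectral sequence
$$H_c^a(\Omega;\Phi_j(\mathcal H))\Rightarrow\mathbb H_c^{a-j}(\Omega;\overline M(\mathcal V)),$$
nonzero terms have $j\ge s$ and, by the maximality of $t$, $a\le t$. □

For a vector space $W$, let
$$B(W)=\operatorname{Sym}(W)/(w^p-w:w\in W),$$
and let $B_m(W)$ be the image of the polynomials of degree at most $m$. Then $B_m/B_{m-1}=E^m$. If $W$ is finite-dimensional, $B(W)$ is the space of all functions $W^*\to\mathbb F$, and it equals $B_m(W)$ for $m\ge(p-1)\dim W$.

These functors and their filtrations are standard in generic representation theory (Ref. 15). Part (ii) of the next lemma is a case of the known discreteness of perfect simplicial rings (Ref. 16).

**Lemma 3.2.** Let $U$ be a simplicial vector space with $\dim\pi_0U\le a$. Then:

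(i) $\pi_sE^j(U)=0$ whenever $j>(p-1)(s+a)$;

(ii) $B(U)\to B(\pi_0U)$ is an equivalence;

(iii) for $N\ge1$ and $m=(p-1)(N+a)$, the map $B_m(U)\to B(\pi_0U)$ is surjective, and its kernel has $\pi_s=0$ for $s<N$.

**Proof.** Let $S$ correspond to the complex consisting of $\mathbb F$ in degree one. Up to equivalence, $U=\pi_0U\oplus(U'\otimes S)$ for some simplicial vector space $U'$. Both $E$ and $B$ turn direct sums into tensor products, and $E^j(\pi_0U)=0$ for $j>(p-1)a$. It therefore suffices to prove (i) and (ii) for $U'\otimes S$, with $a=0$.

The objects $E(S)$ and $B(S)$ are the bar constructions of the augmented algebras $\mathbb F[x]/(x^p)$ and $\mathbb F[x]/(x^p-x)$. The $s$th term of the normalized bar complex of the first algebra has polynomial degrees at most $(p-1)s$. The second algebra is a product of fields, so its bar complex has homology $\mathbb F$, concentrated in degree zero.

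The Künneth formula and filtered colimits extend both conclusions to $W\otimes S$ for every vector space $W$. The spectral sequence of a bisimplicial vector space, which converges to the homology of its diagonal, then extends them to $U'\otimes S$.

For (iii), surjectivity follows from $m\ge(p-1)a$. The quotient $B(U)/B_m(U)$ is filtered by the $E^j(U)$ with $j>m$, so it has $\pi_s=0$ for $s\le N$. By (ii), the map in (iii) is an isomorphism on $\pi_s$ for $s<N$. Its target is constant, which gives the assertion about the kernel. □

The next lemma shows that estimates for spaces of functions imply estimates for arbitrary functors.

**Lemma 3.3.** Let $M$ be a construction, and let $A=H^i(V)$ for a fixed $i$. If $\nu(M\otimes B(A^r))\ge N$ for $0\le r\le b$, then $\nu(M\otimes\Psi(A))\ge N-2b$ for every functor $\Psi$ of vector spaces.

**Proof.** Write $\mu(\Psi)=\nu(M\otimes\Psi(A))$. This quantity is nonnegative and obeys Lemma 3.1(i). It suffices to describe functors and natural maps on finite-dimensional spaces $W$.

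Identify $B(W^r)$ with the functions on $\operatorname{Hom}(W,\mathbb F^r)$. A map $g:W\to W'$ acts by $(g_*\varphi)(u)=\varphi(ug)$. Let $\nabla_r(W)$ be the subfunctor of functions supported on surjections. Filter by the subfunctors of functions supported on maps of rank at least $l$. This shows that $B(W^r)/\nabla_r(W)$ has a finite filtration with factors $\nabla_l(W)$, $l<r$, one for each proper subspace of $\mathbb F^r$. Induction on $r$ gives
$$\mu(\nabla_r)\ge N-r\qquad(0\le r\le b). \tag{4}$$

Let $\mu_r$ be the infimum of $\mu(\Psi)$ over all $\Psi$ that vanish on spaces of dimension less than $r$. Then $\mu_{b+1}=+\infty$, and we must estimate $\mu_0$.

Let $\Delta_r(W)$ be the vector space with basis $\operatorname{Hom}(\mathbb F^r,W)$, modulo the span of the noninjective maps. If $\Psi$ vanishes below dimension $r$, there is a natural map
$$\Delta_r(W)\otimes\Psi(\mathbb F^r)\to\Psi(W),\qquad [v]\otimes\psi\mapsto\Psi(v)\psi. \tag{5}$$
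It is surjective for $W=\mathbb F^r$.

First take $\Psi=\nabla_r$, and let $\psi$ be the characteristic function of the identity. We obtain a map $\Delta_r\to\nabla_r$ that is an isomorphism in dimensions at most $r$. Its kernel and cokernel therefore have $\mu\ge\mu_{r+1}$. By (4),
$$\mu(\Delta_r)\ge\min\{N-r,\ \mu_{r+1}-1\}.$$

For general $\Psi$, the kernel of (5) vanishes below dimension $r$, and its cokernel vanishes below dimension $r+1$. Hence
$$\mu_r\ge\min\{\mu(\Delta_r),\ \mu_r+1,\ \mu_{r+1}\}.$$
Since $\mu_r$ is a nonnegative integer or $+\infty$, the middle term can be removed. So $\mu_r\ge\min\{N-r,\mu_{r+1}-1\}$ for $0\le r\le b$. Descending from $r=b$ gives $\mu_0\ge N-2b$. □

For $0\le i\le h$, let $U_i=U_i(V)$ be the simplicial vector space corresponding to
$$V^0\to\cdots\to V^{i-1}\to\ker(V^i\to V^{i+1}),$$
with the last term in homological degree zero. Then $\pi_0U_i=H^i(V)$. Put $U_{-1}=0$.

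Denote by $I_i(n,N)$ the assertion that
$$\nu\big(T(U_i)\otimes\Psi_{i+1}(H^{i+1}V)\otimes\cdots\otimes\Psi_h(H^hV)\big)\ge N$$
for all power functors $T$ of degree at most $n$ and all functors $\Psi_{i+1},\dots,\Psi_h$.

**Lemma 3.4.** For $0\le i\le h$, $n\ge0$ and $N\ge1$,
$$I_i\big(n+(p-1)(N+b^2),\,N\big)\ \Longrightarrow\ I_{i-1}(n,\,N-2b-2n).$$

**Proof.** Write $U=U_i$, $A=H^i(V)$ and $m=(p-1)(N+b^2)$. Fix a product $\Pi=\Psi_{i+1}(H^{i+1}V)\otimes\cdots\otimes\Psi_h(H^hV)$.

*Step 1: inserting a functor of $A$.* Let $\deg T\le n$, $M=T(U)\otimes\Pi$ and $0\le r\le b$. The construction $B_m(U^r)$ has a finite filtration whose factors are power functors of $U$ of degree at most $m$. The hypothesis gives $\nu(M\otimes B_m(U^r))\ge N$.

Let $L$ be the kernel of the surjection $B_m(U^r)\to B_m(A^r)$. It is a construction by the five lemma. For admissible $V$, Lemma 3.2(iii) with $a=b^2$ shows that
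$$0\to L\to B_m(U^r)\to B(A^r)\to0$$
is exact and that $\pi_sL=0$ for $s<N$. By the Künneth formula and Lemma 3.1(ii), $\nu(M\otimes L)\ge N$. Thus $\nu(M\otimes B(A^r))\ge N$. Lemma 3.3 now yields, for every $\Psi$,
$$\nu(T(U)\otimes\Psi(A)\otimes\Pi)\ge N-2b\qquad(\deg T\le n). \tag{6}$$

*Step 2: removing $A$ from $U$.* Let $U^+=\ker(U\to A)$. We claim that, for every $\Psi$,
$$\nu(T(U^+)\otimes\Psi(A)\otimes\Pi)\ge N-2b-\deg T\qquad(\deg T\le n). \tag{7}$$
In degree zero this is (6). By (1), the quotient $T(U)/T(U^+)$ is filtered by objects $T_1(U^+)\otimes T_2(A)$ with $\deg T_1<\deg T$. Absorb $T_2$ into $\Psi$. Then (7) follows by induction from (6) and Lemma 3.1(i).

*Step 3: shifting by one degree.* The cone of the identity of $U_{i-1}$ gives a natural exact sequence
$$0\to U_{i-1}\to\Gamma\to U_{i-1}[1]\to0,\qquad\pi_*\Gamma=0.$$
The natural inclusion $U_{i-1}[1]\to U^+$ is an equivalence. We claim that, whenever $\deg T+\deg T'\le n$,
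$$\nu\big(T(U_{i-1})\otimes T'(U_{i-1}[1])\otimes\Psi(A)\otimes\Pi\big)\ge N-2b-n-\deg T. \tag{8}$$
For $\deg T=0$ this follows from (7). If $\deg T>0$, then $T(\Gamma)$ is equivalent to $T(0)=0$, so its tensor product with any construction has $\nu=+\infty$. By (1), the quotient $T(\Gamma)/T(U_{i-1})$ is filtered by objects $T_1(U_{i-1})\otimes T_2(U_{i-1}[1])$ of the same total degree, with $\deg T_1<\deg T$. Induction and Lemma 3.1(i) prove (8).

Taking $\deg T'=0$ in (8) gives the lemma. □

**Proof of Theorem 3.1.** Each simplicial term of $U_h(\mathcal V)$ is a finite sum of terms of $\mathcal V$. By Lemma 2.2(ii), all terms of $T(U_h(\mathcal V))$ have zero $H_c^*$ when $1\le\deg T\le k$. For $\deg T=0$ the construction is constant, so its reduced part is zero. Thus $I_h(k,N)$ holds for every $N$.

Define $n_0=0$, $N_0=1$ and
$$N_{s+1}=N_s+2b+2n_s,\qquad n_{s+1}=n_s+(p-1)(N_{s+1}+b^2).$$
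Then $n_1=(p-1)(b+1)^2$. For $s\ge1$, both $(p-1)(N_s+b^2)$ and $2(p-1)b$ are at most $n_s$. Hence $n_{s+1}\le(2p+1)n_s$, and so $n_{h+1}\le k$.

Lemma 3.4 says that $I_i(n_{i+1},N_{i+1})$ implies $I_{i-1}(n_i,N_i)$. Applying it for $i=h,\dots,0$, we obtain $I_{-1}(0,1)$. That is,
$$\nu\big(\Psi_0(H^0V)\otimes\cdots\otimes\Psi_h(H^hV)\big)\ge1 \tag{9}$$
for all functors $\Psi_0,\dots,\Psi_h$.

Let $\Phi$ be a functor as in (3), and let $W_0=(\mathbb F^b,\dots,\mathbb F^b)$. Write $\mathbb F[\,\cdot\,]$ for the vector space with a given basis, and consider the evaluation map
$$\mathbb F[\operatorname{Hom}(W_0,H^*V)]\otimes\Phi(W_0)\to\Phi(H^*V).$$
For admissible $V$ it is surjective, since $H^*V$ is a retract of $W_0$. Its source has $\nu\ge1$, by (9) with $\Psi_j(A)=\mathbb F[\operatorname{Hom}(\mathbb F^b,A)]$. Its kernel has $\nu\ge0$. Lemma 3.1(i) gives $\nu(\Phi(H^*V))\ge1$. Therefore $H_c^t(\Omega;\Phi(\mathcal H))=0$, contrary to (3). □

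We now state the minimax form of the theorem.

**Corollary 3.1.** Let $Z$ be nonempty, compact and Hausdorff, and let $D$ be nonempty and convex. Let $f:Z\times D\to\mathbb R$ be upper semicontinuous in $z$, quasiconvex in $y$, and upper semicontinuous in $y$ on polytopes. Suppose that $v=\inf_y\max_zf(z,y)$ is finite and that the sets $R(y)=\{z:f(z,y)\ge v\}$ satisfy (2) with $p=2$. Then, for $k=5^h(b+1)^2$,
$$\max_{z_1,\dots,z_k\in Z}\ \inf_{y\in D}\ \max_{i\le k}f(z_i,y)=\inf_{y\in D}\max_{z\in Z}f(z,y).$$
If $f$ is also convex in $y$, the maximizing player has a mixed strategy with at most $k$ atoms that guarantees $v$.

**Proof.** Conditions (H1) and (H2) hold. Theorem 3.1 provides $z_1,\dots,z_k$ with $\max_if(z_i,y)\ge v$ for all $y$. The reverse inequality between the two sides is trivial. If the maximum of finitely many convex functions is at least $v$ on a convex set, so is some convex combination of them (Ref. 17). This gives the last assertion. □

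The following two consequences do not mention cohomology in their conclusions, and the first does not mention it in its hypotheses either.

**Corollary 3.2.** Assume (H1) and (H2), with $Z$ contained in a Hausdorff topological vector space. If every $R(y)$ is a union of at most $m$ compact convex sets, then $\kappa(R)\le20^m$. No continuity or labeling of the convex pieces is required.

**Proof.** Each $R(y)$ has the cohomology of a nerve with at most $m$ vertices. Apply Theorem 3.1 with $p=2$, $b=2^m-1$ and $h=m-1$. □

**Corollary 3.3.** Let $Z$ be a compact subset of a Hausdorff locally convex space. Suppose that its intersections with closed half-spaces satisfy the bounds (2) with $p=2$. Then every point of the closed convex hull of $Z$ is a convex combination of at most $5^h(b+1)^2$ points of $Z$.

**Proof.** For such a point $c$, apply Corollary 3.1 to $f(z,y)=\langle y,z-c\rangle$, with $D$ the dual space. Here $v=0$. We obtain a convex combination with $\langle y,\sum_i t_iz_i-c\rangle\ge0$ for all $y$, so $\sum_i t_iz_i=c$. □

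The next examples show that the bound must depend on both $b$ and $h$.

**Example 3.1.** Let $Z$ be the disjoint union of $b$ copies of $\mathbb{RP}^h$. Let $D$ consist of the $b$-tuples $y=(y_1,\dots,y_b)$ of positive semidefinite symmetric matrices of order $h+1$ with total trace one. On the $l$th copy put $f(z,y)=z^{\mathsf T}y_lz$, where $|z|=1$. Let
$$R(y)=\{z:f(z,y)\ge v\},\qquad v=\frac1{b(h+1)}.$$
Some eigenvalue is at least $v$, so $R(y)\ne\emptyset$. Shrink the components of $z$ in the eigenspaces with eigenvalue below $v$. This retracts each nonempty part of $R(y)$ onto a projective subspace, so (2) holds with $p=2$.

Given fewer than $b(h+1)$ points, some copy contains at most $h$ of them. Choose a unit vector $u$ orthogonal to those points, put $y_l=uu^{\mathsf T}$ for that copy, and let the other matrices be zero. Then $R(y)$ misses all the given points. Hence $\kappa(R)\ge b(h+1)$.

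**Example 3.2.** Let $Z$ be the unit sphere of $\mathbb C^n$, let $D$ be the set of positive semidefinite Hermitian matrices of trace one, and let $R(y)=\{z:z^*yz\ge1/n\}$. The same arguments show that each $R(y)$ is homotopy equivalent to an odd-dimensional sphere and that $\kappa(R)\ge n$. So a bound on the sum of the Betti numbers, even the bound 2, is not enough without a bound on their degrees.

**Remark 3.1.** For $p=2$ the best possible bound in Theorem 3.1 lies between $b(h+1)$ and $5^h(b+1)^2$. We have not determined it. The proof uses the finiteness of the field, and we do not know whether (2) with rational coefficients implies any bound.

## 4. Sharp Bounds in Special Cases

Below, $\bigwedge^k$ denotes the graded exterior power over $\mathbb Q$. It is exterior on classes of even degree and symmetric on classes of odd degree.

**Theorem 4.1.** Assume (H1) and (H2), and let $d=\dim D\le\infty$ and $k\ge1$. Suppose that, for every $y$, the space $\bigwedge^k\widetilde H^*(R(y);\mathbb Q)$ vanishes in all degrees at most $d-k$. Then $\kappa(R)\le k$. This applies in each of the following cases.

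(i) $\widetilde H^j(R(y);\mathbb Q)=0$ for all $j<r$ and all $y$, and $k(r+1)>d$.

(ii) Every $R(y)$ has no rational cohomology in odd degrees, and the sum of its rational Betti numbers is at most $k$.

**Proof.** Suppose that $\kappa(R)>k$, and use Section 2 with $\mathbb F=\mathbb Q$. Put $\widetilde{\mathcal A}=\mathcal A/\mathbb Q\cdot1$. Multiplication by $1$ gives exact sequences of complexes
$$0\to\textstyle\bigwedge^{j-1}\widetilde{\mathcal A}\to\bigwedge^j\mathcal A\to\bigwedge^j\widetilde{\mathcal A}\to0.$$
Each term of the middle complex is a direct summand of the $j$th tensor power of an elementary sheaf. By Lemma 2.2, that complex has zero $\mathbb H_c^*$ for $1\le j\le k$. Hence
$$\mathbb H_c^{\delta-k}\big(\Omega;\textstyle\bigwedge^k\widetilde{\mathcal A}\big)\cong H_c^\delta(\Omega;\mathbb Q)\ne0.$$
Some stalk must therefore have cohomology in a degree at most $\delta-k\le d-k$. In characteristic zero the stalk cohomology is $\bigwedge^k\widetilde H^*(R(y);\mathbb Q)$, which contradicts the hypothesis.

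In case (i) this space vanishes below degree $kr>d-k$. In case (ii) it is the $k$th ordinary exterior power of a space of dimension less than $k$. □

**Remark 4.1.** In case (i), $r=0$ gives the bound $d+1$ of Ref. 7. For connected witness sets, $\lceil(d+1)/2\rceil$ points suffice, and $d=1$ is a compact version of Ricceri's theorem (Ref. 6). Case (ii) with $k=1$ contains Sion's theorem for separately continuous functions with a compact maximizing variable.

The count in (i) is the usual one for the connectivity of a join. Fiberwise joins of nonempty sets were used for related purposes in Ref. 10, Section 5. The graded power above also describes the rational cohomology of barycenter spaces (Ref. 18).

For semialgebraic data, Euler characteristics alone give a bound. The proof uses Viro's integration with respect to the Euler characteristic (Ref. 19).

**Theorem 4.2.** Assume (H1) and (H2), and let $Z$, $D$ and the graph of $R$ be semialgebraic. If $\chi(R(y))$ takes at most $k$ values on $D$, none of them zero, then $\kappa(R)\le k$.

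**Proof.** Suppose that $\kappa(R)>k$, and take $\Omega$ from Lemma 2.1. For $1\le j\le k$, consider the set of $(y,z_1,\dots,z_j)\in\Omega\times Z^j$ with all $z_i\in R(y)$. By Lemma 2.1(ii), its fibers over $Z^j$ have compactly supported Euler characteristic $\chi_c=0$. The Fubini theorem for $\chi_c$ gives
$$\int_\Omega\chi(R(y))^j\,d\chi_c=0\qquad(1\le j\le k).$$
Choose a polynomial $g$ of degree at most $k$ with $g(0)=0$ and $g(\chi(R(y)))=1$ for all $y$. Then
$$0=\int_\Omega g(\chi(R(y)))\,d\chi_c=\chi_c(\Omega)=(-1)^\delta,$$
a contradiction. □

**Example 4.1.** Let $D\subset\mathbb R^{d+1}$ be the standard $d$-simplex, let $Z$ be its $r$-skeleton, and put
$$R(y)=\{z\in Z:\langle z,y\rangle\ge1/(d+1)\}.$$
Shrink the coordinates $z_i$ with $y_i<1/(d+1)$ and renormalize. This retracts $R(y)$ onto the $r$-skeleton of a nonempty face, so its reduced cohomology vanishes below degree $r$.

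If $k(r+1)\le d$, any $k$ points of $Z$ have a common zero coordinate, say the $i$th. They then all miss $R(e_i)$. Hence Theorem 4.1(i) is sharp for all $d$ and $r$.

For $r=0$, each $R(y)$ has between $1$ and $d+1$ points, and $\kappa(R)=d+1$. So Theorems 4.1(ii) and 4.2 are sharp as well. Example 3.2 shows that the former cannot admit odd classes, and that the latter cannot admit the value zero.

## 5. Comparison of the Solution Sets

We return to the quasiequilibrium problem of Section 1.

**Theorem 5.1.** Fix $\lambda$ and $\alpha$. Assume that, for every $x\in S_{\mathrm w\alpha}(\lambda)$:

(a) $G(x,\lambda)$ is compact and $K(x,\lambda)$ is convex;

(b) on $G(x,\lambda)\times K(x,\lambda)$, the multifunction $F(\cdot,\cdot,\lambda)$ is separately upper semicontinuous if $\alpha=\alpha_1$, and separately lower semicontinuous if $\alpha=\alpha_2$;

(c) for each $x^*\in G(x,\lambda)$, the set $\{y\in K(x,\lambda):x^*\notin R_{x,\lambda}(y)\}$ is convex;

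(d) the witness sets $R_{x,\lambda}(y)$ satisfy (2), with $p$, $b$ and $h$ independent of $x$.

Then
$$S_{\mathrm w\alpha}(\lambda)=S_{k\alpha}(\lambda)\qquad\text{for }k=(p-1)(2p+1)^h(b+1)^2.$$
If (d) is replaced by the hypothesis of Theorem 4.1 or Theorem 4.2 with a given $k$, the equality holds for that $k$. In particular, under (a)–(c), weak and middle solutions coincide if the witness sets are rationally acyclic. They also coincide if the data are semialgebraic and, for each weak solution, all witness sets have the same nonzero Euler characteristic.

**Proof.** For a weak solution $x$, take $Z=G(x,\lambda)$, $D=K(x,\lambda)$ and $R=R_{x,\lambda}$. The relation $\alpha_1$ fails when $F\subseteq-\operatorname{int}C$, and $\alpha_2$ fails when $F\cap-\operatorname{int}C\ne\emptyset$. By (b), failure is an open condition in each variable. Together with (a) and (c), this gives (H1) and (H2). The relevant theorem yields $\kappa(R)\le k$, that is, $x\in S_{k\alpha}(\lambda)$. The reverse inclusion always holds. □

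**Remark 5.1.** Condition (c) holds, for instance, if $C$ is a convex cone and $F$ is single-valued and $C$-convex in $y$.

Theorem 4.6 of Ref. 1 needs no convexity. It assumes instead that $F(G(x,\lambda),y,\lambda)$ is arcwise connected and avoids the boundary of $-C$. At a weak solution this forces every witness set to be all of $G(x,\lambda)$. It also excludes the usual equilibrium situation in which $x\in K(x,\lambda)$ and $0\in F(x^*,x,\lambda)$, with $C$ a proper cone. Theorem 5.1 allows this situation, and allows the witness sets to move and change their topology.

**Remark 5.2.** Suppose that Theorem 5.1 applies, with the same $k$, to all $\lambda$ near $\lambda_0$. Then $S_{k\alpha}$ and $S_{\mathrm w\alpha}$ agree near $\lambda_0$. Hence every criterion of Ref. 1 for lower semicontinuity, upper semicontinuity, Hausdorff upper semicontinuity or closedness of the weak solution map at $\lambda_0$ applies to $S_{k\alpha}$ as well.
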